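# Undecidability of Safety-Critical Planning under a Single Risk Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent exposed to noise and adversarial disturbances can rarely be made perfectly safe. The natural specification is then to maximize discounted return while keeping the probability of ever failing below a budget $\delta$. For $\delta=0$, the optimal value is the fixed point of a finite-dimensional Bellman operator, and recent work uses such operators to merge safety and performance into one value function. We show that this approach cannot be extended exactly to budgets $0<\delta<1$. For every rational discount factor and every such rational budget, it is *undecidable* whether the optimal value is at least $1/2$. This holds for known, fully observed models with a fixed number of states, two actions and two disturbances, with randomized policies allowed. The value can also be transcendental, so no finite system of algebraic Bellman equations determines it. If risk is discounted as well, the problem is decidable exactly when the two discount factors coincide. The proof shows that the trade-off curve between return and risk can run an arbitrary ReLU recurrence.

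## 1 Introduction

A robot working near people should do its job well and almost never cause an accident. With noisy dynamics, "never" may be infeasible or may forbid every useful action. The designer therefore states a *risk budget*: whatever the disturbance does, the probability of ever failing must be at most $\delta$. Safe reinforcement learning (RL) seeks the best discounted return within this budget, and value-based methods need that optimum to solve a Bellman equation.

Without disturbances, the problem is well understood. *Constrained Markov decision processes* with a common discount factor reduce to linear programs (Altman, 1999). Failure probabilities have served as constraints in RL (Geibel & Wysotzki, 2005) and in dynamic programming (Ono et al., 2015). When the criteria have different discount factors, stationary policies no longer suffice, but some optimal policy becomes stationary after finitely many steps (Feinberg & Shwartz, 1995; 1999).

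*Hamilton–Jacobi reachability* accounts for disturbances by treating safety as a zero-sum game (Mitchell et al., 2005), and its discounted form supports temporal-difference learning (Fisac et al., 2019). Rao et al. (2026) couple such a safety critic with the task reward in a *joint Bellman operator*. Under assumptions on the learning dynamics and the margin scale, their iterates converge to the best worst-case return among policies that never leave the viability kernel. This is the case $\delta=0$. Their work raises the question of whether a joint operator exists when some risk must be accepted.

The closest results come from *multi-objective stochastic games*. Chen et al. (2013) proved that meeting several expectation thresholds is undecidable for deterministic policies and PSPACE-hard for randomized ones. For reachability objectives, the achievable set can be approximated (Ashok et al., 2020). Graf et al. (2026) still list decidability for randomized policies as open. For two objectives with a common discount factor, Brenguier & Forejt (2016) proved that the trade-off curve is a finite polygon and that the problem is decidable. Other undecidability results in planning rely on hidden states (Madani et al., 2003) or on uncertainty coupled across states (Suilen & Pérez, 2026).

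In this paper, we show that one reward and one risk constraint already give undecidability, with full observation and randomized policies. We make three contributions.

**Universality:** The optimal value of a finite model can encode the entire trajectory of any ReLU recurrence (Theorem 2).

**Complete Classification:** Exact planning is undecidable precisely when $0<\delta<1$ and return and risk are discounted differently. This includes safety for all time. Two disturbances suffice, and with one the problem is decidable (Theorem 3).

**No Finite Joint Operator:** Some model has a value that no finite system of algebraic Bellman equations determines (Theorem 4). Moreover, no algorithm decides whether one policy is optimal for both task and safety, or selects an optimal first action (Corollaries 1–2).

## 2 Preliminaries

This section fixes the model, the constrained value and the meaning of a finite Bellman equation.

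### 2.1 Definitions and Notation

A *model* has finite sets $\mathcal S,\mathcal A,\mathcal D$ of states, actions and disturbances, a rational kernel $P(s'|s,a,d)$, and rational rewards $r(s,a,d)\in[0,1]$. It also has an absorbing failure set $\mathcal F\subset\mathcal S$ and an initial state $s_0\notin\mathcal F$. At each step the controller draws $a_t$, the disturbance observes $a_t$ and draws $d_t$, and the state moves according to $P$. This is the order of play in Rao et al. (2026). The controller policy $\mu$ and the disturbance policy $\nu$ may be randomized and may depend on all past states, actions and disturbances.

We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$, entrywise. For $f:[0,\infty)\to\mathbb R$, the *convex envelope* $\operatorname{Vex}f$ is the supremum of the affine functions lying below $f$.

### 2.2 Risk-Constrained Task Value

Fix rationals $\gamma\in(0,1)$, $\tilde\gamma\in(0,1]$ and $\delta\in[0,1]$. The worst-case *return* and *risk* of $\mu$ are

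$$
J^\psi(\mu)=\inf_\nu\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t,d_t),\qquad
J^\phi(\mu)=\sup_\nu\mathbb E\sum_{t\ge0}\tilde\gamma^t\,\mathbf 1\{s_t\notin\mathcal F,\ s_{t+1}\in\mathcal F\}.
$$

The main case is $\tilde\gamma=1$, where $J^\phi$ is the worst-case probability of ever failing. The *risk-constrained value* is

$$
V_\delta=\sup\{J^\psi(\mu):J^\phi(\mu)\le\delta\},\qquad \sup\emptyset=-\infty. \tag{1}
$$

The *threshold problem* asks, given a model and a rational $v$, whether $V_\delta\ge v$.

### 2.3 Finite Bellman Representations

**Definition 1 (Finite Bellman representation).** A finite Bellman representation of a real number $v$ is a first-order formula over $(\mathbb R,+,\times,<)$, with rational constants, whose solution set is nonempty and consists of vectors with first coordinate $v$.

The definition is deliberately broad. It covers any finite number of tabular critics, multipliers and policies linked by arithmetic, expectations, minima, maxima and greedy selection. In particular, it covers the coupled fixed point of Rao et al. (2026) with rational data. Limits are first-order definable, so it also covers sending a discount factor to $1$ or a margin scale to infinity. The formula may be chosen separately for each model.

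## 3 The Joint Value as a Function of the Multiplier

This section derives an exact, infinite-dimensional Bellman equation for games that end at a geometric rate. In Sections 3–5 we assume $\gamma\ne\tilde\gamma$ and $0<\delta<1$. All constants, including those in $O(\cdot)$, depend only on $(\gamma,\tilde\gamma,\delta)$ unless they are computed from an input. Let $\gamma_1<\gamma_2$ be the two discount factors in increasing order, and let $\theta=\gamma_1/\gamma_2<1$.

### 3.1 Stopped Games

**Definition 2 (Stopped game).** A stopped game has finitely many states, actions and disturbances, and is played as in Section 2.1. It has two rational stage payoffs $r_1,r_2$ of arbitrary sign. Its rational transition probabilities satisfy $\pi(s,a,d):=\sum_{s'}P(s'|s,a,d)<1$, and the game ends with the remaining probability.

From a state $s$, a policy $\mu$ guarantees the vector $y(\mu)$ with $y_k(\mu)=\inf_\nu\mathbb E\sum_t\gamma_k^t\,r_k(s_t,a_t,d_t)$. Define the *guaranteed set* and the *joint value* by

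$$
X_s=\{y\in\mathbb R^2:y\le y(\mu)\text{ for some }\mu\},\qquad H_s(\lambda)=\sup_{y\in X_s}(y_1+\lambda y_2),\quad\lambda\ge0 .
$$

### 3.2 The Joint Bellman Operator

For a family of functions $H=(H_s)$, let

$$
\mathcal T[H]_s=\max_a\operatorname{Vex}\min_d Q_{sad},\qquad
Q_{sad}(\lambda)=r_1+\lambda r_2+\gamma_1\sum_{s'}P(s'|s,a,d)\,H_{s'}(\lambda/\theta). \tag{2}
$$

This is the dual form of the set-valued equations of Chen et al. (2013), adapted to two discount factors. Envelopes play a similar role in games with incomplete information (Aumann & Maschler, 1995).

**Proposition 1 (Fixed point of $\mathcal T$).** *In a stopped game, the joint value is the unique fixed point of $\mathcal T$ with $\sup_{s,\lambda}|H_s(\lambda)|/(1+\lambda)<\infty$. Moreover, $y\in X_s$ if and only if $y_1+\lambda y_2\le H_s(\lambda)$ for all $\lambda\ge0$.* (Proof in Appendix A.1)

Intuitively, each step multiplies $\lambda$ by $1/\theta$, so $\log\lambda$ behaves like a counter moving in one direction. The envelope makes the value at one multiplier depend on values at smaller multipliers, which lets the counter move back. We next make this precise.

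## 4 Storing a Counter in the Joint Value

In this section, we store infinite sequences in the kinks of $H_s$ and show that Eq. 2 can compute with them.

### 4.1 Lattice Functions

Fix an integer $m\ge2$ such that $p:=\theta^m/\gamma_1\le(1-\delta)/4$. Define the rescaling

$$(\mathsf RF)(\lambda)=\theta^mF(\lambda/\theta).$$

A transition to $s'$ with probability $pw$ then contributes exactly $w\,\mathsf RH_{s'}$ to $Q_{sad}$.

Let $\lambda_n=\theta^n$ for integers $n\ge-4$. Let $\mathcal L$ be the space of continuous functions on $[0,\infty)$ that are affine on every $[\lambda_{n+1},\lambda_n]$ and on the *tail* $[\lambda_{-4},\infty)$, and that have finite norm

$$
\|F\|=\max\Big\{\sup_{n\ge-4}|F(\lambda_n)|/\lambda_n^m,\ \ |\text{slope of }F\text{ on the tail}|\Big\}.
$$

The map $\mathsf R$ is bounded on $\mathcal L$. Call $F\in\mathcal L$ *periodic* if its tail slope and its values $F(\lambda_n)$ are rational, and $F(\lambda_n)/\lambda_n^m$ has period $6$ for $n\ge6$.

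**Lemma 1 (Realizing periodic functions).** *For every convex periodic $F$, one can construct a stopped game with $17$ states, two actions, one disturbance and $\pi\le p$, containing a state $[F]$ with $\mathsf RH_{[F]}=F$.* (Proof in Appendix A.2)

Thus a transition to $[F]$ with probability $p$ adds $F$ to $Q_{sad}$.

### 4.2 Sampling by the Disturbance

Let $T\subseteq I_0:=\{-3,-2,\dots\}$ be infinite with bounded gaps. Define $\Phi_T\in\mathcal L$ by interpolating $\lambda^m$ linearly between the points $\lambda_n$ with $n\in T\cup\{-4\}$. On the tail, $\Phi_T$ follows the tangent to $\lambda^m$ at $\lambda_{-4}$.

For a residue $\rho\in\mathbb Z/6$, the *data indices* are $N_\rho=\{n\ge0:n\equiv\rho\}$ and the *anchors* are $N'_\rho=\{n-3:n\in N_\rho\}$. For a small constant $\zeta>0$, set

$$
B_\rho=\Phi_{N'_\rho},\qquad C_\rho=(1-\zeta)\Phi_{N_\rho}+\zeta\,\Phi_{I_0},\qquad E_\rho=\Phi_{N_\rho\cup N'_\rho}.
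$$

For $n\ge0$, let $\Lambda_n$ be the tent function with support $[\lambda_{n+3},\lambda_{n-3}]$ and peak value $\lambda_n^m$ at $\lambda_n$. Then $\Lambda_n=\mathsf R^n\Lambda_0$. We store a bounded sequence $x=(x(n))_{n\ge0}$ in the six functions

$$
e_\rho[x]=\sum_{n\in N_\rho}x(n)\Lambda_n,\qquad \|e_\rho[x]\|=O(\|x\|_\infty).
$$

The tents in each sum are nonnegative, and their supports have disjoint interiors. Hence

$$
\max\{e_\rho[x],e_\rho[x']\}=e_\rho[\max\{x,x'\}]. \tag{3}
$$

For $\sigma\in\{-1,0,1\}$, let $\kappa_\sigma=\Lambda_{\sigma+1}(1)$, a positive rational. With the convention $x(-1)=0$,

$$
(\mathsf R\,e_{\rho+\sigma}[x])(\lambda_n)=\kappa_\sigma\,x(n+\sigma)\,\lambda_n^m\qquad(n\in N_\rho). \tag{4}
$$

Indeed, the only tent on the left that can be nonzero at $\lambda_n$ is $\Lambda_{n+\sigma+1}=\mathsf R^n\Lambda_{\sigma+1}$. So one transition can read an entry or either of its neighbours. The next lemma writes the result back in the same format.

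**Lemma 2 (Sampling).** *There are a rational $\zeta\in(0,1)$ and $\epsilon_0>0$ such that, for every $\rho$:*

1. *$C_\rho+u$ is convex whenever $u\in\mathcal L$ and $\|u\|\le\epsilon_0$.*
2. *If $u_1,\dots,u_k\in\mathcal L$ vanish on the tail and have norm at most $\epsilon_0$, then*

$$
\operatorname{Vex}\min\{B_\rho,\,C_\rho+u_1,\dots,C_\rho+u_k\}=E_\rho+e_\rho[x],\qquad x(n)=\min_d\frac{u_d(\lambda_n)}{\lambda_n^m}.
$$

(Proof in Appendix A.3)

### 4.3 Counter Systems

**Definition 3 (Counter system).** A counter system is a finite family of equations for bounded sequences $x_i$, of the form

$$
x_i(n)=\eta\max_a\min_d\Big[b_{iad}\mathbf 1\{n=0\}+\sum_{j}\sum_{\sigma\in\{-1,0,1\}}w_{iad}(j,\sigma)\,x_j(n+\sigma)\Big],\quad n\ge0, \tag{5}
$$

with $x_j(-1)=0$. The indices $a,d$ range over finite sets. All coefficients are rational, with $0<\eta\le\frac12$, $|b_{iad}|\le1$, $w_{iad}\ge0$ and $\sum_{j,\sigma}w_{iad}(j,\sigma)\le1$.

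These are the optimality equations of a discounted one-counter stochastic game (cf. Brázdil et al., 2010). They define an $\eta$-contraction, so the solution is unique and satisfies $\|x_i\|_\infty\le2\eta$.

Given a counter system, we build a game with states $(i,\rho)$, together with copies of the games in Lemma 1. At $(i,\rho)$ both payoffs are zero. The controller chooses $a$, and the disturbance then chooses either an index $d$ or an extra symbol $\bot$.

- After $\bot$, the state moves to $[B_\rho]$ with probability $p$.
- After $d$, it moves to each $(j,\rho+\sigma)$ with probability $p\eta\,w_{iad}(j,\sigma)/\kappa_\sigma$, and to $[G_{iad\rho}]$ with probability $p$.

Here

$$
G_{iad\rho}=C_\rho+\eta\,b_{iad}\mathbf 1\{\rho=0\}\Lambda_0-\eta\sum_{j,\sigma}\frac{w_{iad}(j,\sigma)}{\kappa_\sigma}\,\mathsf RE_{\rho+\sigma}. \tag{6}
$$

Let $y^\circ=(1-m,\,m)$, the coefficient vector of the tangent to $\lambda^m$ at $\lambda=1$.

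**Theorem 1 (Embedding of counter systems).** *There is $\eta_0>0$ such that, for every counter system with $\eta\le\eta_0$, this construction is a well-defined stopped game with $\pi\le2p$, and*

$$H_{(i,\rho)}=E_\rho+e_\rho[x_i].$$

*Moreover, with $\xi=x_i(0)$, every $y\in X_{(i,0)}$ satisfies $y_1+y_2\le1+\xi$, and both $y^\circ+(\xi,0)$ and $y^\circ+(0,\xi)$ belong to $X_{(i,0)}$.* (Proof in Appendix A.4)

## 5 Universality of the Risk-Constrained Value

We now run a recurrence along the counter and convert the two signed payoffs into a reward and a failure probability. For a matrix $W\in\mathbb Q^{N\times N}$ and a rational vector $z_0\in[0,1]^N$, let

$$z_{n+1}=(Wz_n)^+. \tag{7}$$

**Theorem 2 (Universality).** *From $(W,z_0)$ one can compute an integer $\beta\ge2$, a rational $c>0$, and a model with $|\mathcal A|=|\mathcal D|=2$, such that*

$$
V_\delta=\frac12-c\sum_{n\ge0}\beta^{-n}z_n(1). \tag{8}
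$$

*The number of states depends only on $N$ and is $O(N)$. In this model,*

- *(a) every policy satisfies $J^\psi(\mu)-J^\phi(\mu)\le V_\delta-\delta$;*
- *(b) some policy satisfies $J^\psi(\mu)\ge\frac12$.*

(Proof in Appendix A.5)

Intuitively, the kinks at $\lambda_n$ hold the vector $z_n$. One further sequence runs in the opposite direction and carries all the outputs back to the kink at $\lambda_0$, which determines $V_\delta$.

Recurrent networks can simulate machines (Siegelmann & Sontag, 1995). We use the following elementary version for counter machines (Minsky, 1967).

**Lemma 3 (Simulation).** *Given a counter machine, its input and a marked instruction, one can compute $(W,z_0)$ and a rational $h>0$ with the following property: $z_n(1)=h$ if $n=2t$ and the machine is at the marked instruction after $t$ steps, and $z_n(1)=0$ otherwise. The matrix $W$ does not depend on the input.* (Proof in Appendix A.5)

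## 6 Undecidability and the Absence of a Finite Joint Operator

This section states the consequences for safe planning. We return to arbitrary rationals $\gamma\in(0,1)$, $\tilde\gamma\in(0,1]$ and $\delta\in[0,1]$.

**Theorem 3 (Classification).**

1. *If $\gamma\ne\tilde\gamma$ and $0<\delta<1$, the threshold problem is co-r.e.-complete, hence undecidable. This holds already for $v=\frac12$, $|\mathcal A|=|\mathcal D|=2$ and a fixed number of states.*
2. *If $\gamma=\tilde\gamma$ or $\delta\in\{0,1\}$, the problem is decidable. On models with $|\mathcal D|=1$, it is decidable for all parameters.*

(Proof in Appendix A.6)

Part 1 is the new result, and Part 2 shows that it is sharp. The case $\gamma=\tilde\gamma$ is due to Brenguier & Forejt (2016). The case $|\mathcal D|=1$ follows the argument of Feinberg & Shwartz (1995; 1999).

Undecidability leaves open that every model has a finite Bellman equation which we merely cannot find. The next theorem excludes this.

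**Theorem 4 (No finite Bellman representation).** *Let $\gamma\ne\tilde\gamma$ and $0<\delta<1$. There is a model for which $V_\delta$ is transcendental. This value has no finite Bellman representation.* (Proof in Appendix A.7)

The difficulty also appears in questions that mention no threshold. The best worst-case return and the least worst-case risk are each computable rationals, but we cannot test whether they are compatible.

**Corollary 1 (Joint optimality).** *Let $\gamma\ne\tilde\gamma$. It is undecidable whether a model has a policy that both maximizes $J^\psi$ and minimizes $J^\phi$.* (Proof in Appendix A.7)

**Corollary 2 (No exact greedy rule).** *Let $\tilde\gamma=1$ and $0<\delta<1$. No algorithm, given a model in which the budget is feasible, always returns an action that some optimal policy plays with positive probability at the first step.* (Proof in Appendix A.7)

## 7 Conclusion and Limitations

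We have determined when the optimal return under one robust risk constraint can be compared exactly with a threshold. With zero risk, a finite Bellman operator gives the answer. With any budget $0<\delta<1$ on the probability of ever failing, the problem is as hard as the halting problem, and finitely many critics linked by algebraic equations cannot always represent its value. The cause is the combination of an adversary with unequal discounting of return and risk.

**Limitations.** First, our results concern exact values and exactly optimal actions. The value can be approximated to any accuracy (Appendix A.6), so approximate safe RL is not ruled out. Second, Definition 1 does not include exponentials or logarithms, although Theorem 3 applies to algorithms of every kind. Finally, the disturbance may depend on the history, and the hard models are constructed for the purpose. We make no claim about typical control tasks.

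## Appendix A: Proofs of Theoretical Results

### A.1 The Joint Bellman Operator (Sec. 3.2)

**Proof of Proposition 1.**

1. Call $Y$ *admissible* if $Y=K-\mathbb R_+^2$ for a nonempty compact convex set $K$. A point outside $Y$ is strictly separated from $Y$ by a nonnegative normal. Since $K$ is bounded, this normal can be perturbed to have a positive first coordinate. Hence $y\in Y$ if and only if $y_1+\lambda y_2\le\sup_{y'\in Y}(y_1'+\lambda y_2')$ for all $\lambda\ge0$.

2. Let $\bar\pi=\max\pi(s,a,d)<1$. The game survives $t$ steps with probability at most $\bar\pi^t$. So expected payoffs are uniformly bounded, and for each $\nu$ they are continuous in $\mu$ for the product topology. The policy space is compact, so $X_s$ is closed. A random choice between two policies is equivalent to a single policy (Kuhn, 1953), so $X_s$ is convex. Thus $X_s$ is admissible, and Step 1 gives the second claim.

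3. Let $\mu_{ads'}$ be the continuation of $\mu$ after $(a,d,s')$. The disturbance observes $a$ and can minimize separately in each continuation, so
$$
y_k(\mu)=\sum_a\mu(a)\min_d\Big[r_k(s,a,d)+\gamma_k\sum_{s'}P(s'|s,a,d)\,y_k(\mu_{ads'})\Big].
$$
The continuations can be chosen independently. The vectors guaranteed by policies that start with $a$ therefore form the set $\bigcap_dY_{ad}$, where
$$
Y_{ad}=(r_1,r_2)(s,a,d)+\sum_{s'}P(s'|s,a,d)\operatorname{diag}(\gamma_1,\gamma_2)X_{s'}-\mathbb R^2_+ .
$$

4. Each $Y_{ad}$ is admissible, and $\sup_{y\in Y_{ad}}(y_1+\lambda y_2)=Q_{sad}(\lambda)$. By Step 1, $\bigcap_dY_{ad}$ is the set of coefficient vectors of affine minorants of $\min_dQ_{sad}$. The supremum of $y_1+\lambda y_2$ over this set is $(\operatorname{Vex}\min_dQ_{sad})(\lambda)$. Averaging over $a$ cannot exceed the maximum over $a$, so $H=\mathcal T[H]$.

5. Suppose $|H_s-H'_s|\le k(1+\lambda)$ for all $s$. Then $|Q_{sad}-Q'_{sad}|\le\bar\pi k(\gamma_1+\gamma_2\lambda)\le\bar\pi k(1+\lambda)$. The operations $\min$, $\operatorname{Vex}$ and $\max$ are monotone and commute with adding an affine function. So $\mathcal T$ is a $\bar\pi$-contraction in the weighted norm, which gives uniqueness. ∎

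### A.2 Lattice Functions (Sec. 4.1)

**Proof of Lemma 1.**

1. Let $\ell_{-4}$ be the affine function that agrees with $F$ on the tail. For $n\ge-3$, let $\ell_n$ be the one that agrees with $F$ on $[\lambda_n,\lambda_{n-1}]$. By convexity, $F=\sup_n\ell_n$. This includes $\lambda=0$, because $\ell_n(0)\to0=F(0)$.

2. Periodicity gives $\ell_{n+6}=\mathsf R^6\ell_n$ for $n\ge7$. The map $\mathsf R$ is invertible on rational affine functions. So the functions $\hat\ell_n=\mathsf R^{-(n+5)}\ell_n$ are rational and satisfy $\hat\ell_{n+6}=\hat\ell_n$ for $n\ge7$.

3. Take states $q_{-4},\dots,q_{12}$, and identify $q_{13}$ with $q_7$. At $q_n$, the first action ends the game with payoffs defined by $r_1+\lambda r_2=\hat\ell_n(\lambda)$. The second pays nothing and moves to $q_{n+1}$ with probability $p$. Eq. 2 becomes
$$H_{q_n}=\max\{\hat\ell_n,\operatorname{Vex}\mathsf RH_{q_{n+1}}\}.$$

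4. The functions $\sup_{j\ge0}\mathsf R^j\hat\ell_{n+j}$ solve these equations. They grow at most linearly, since $\mathsf R$ shrinks both coefficients of an affine function. By Proposition 1 they are the joint values. Taking $[F]=q_{-4}$ gives $\mathsf RH_{[F]}=\sup_{j\ge0}\ell_{j-4}=F$. ∎

### A.3 Sampling by the Disturbance (Sec. 4.2)

**Proof of Lemma 2.** For $F\in\mathcal L$, let $\Delta_nF$ be the right slope minus the left slope at $\lambda_n$. Then $F$ is convex if and only if $\Delta_nF\ge0$ for all $n$. Also,

$$|\Delta_nF|=O(\|F\|\,\lambda_n^{m-1}). \tag{9}$$

1. There is $c_0>0$ such that, for all $\rho$,
$$
\begin{aligned}
&\text{(i)}&\Delta_n\Phi_{I_0}&\ge c_0\lambda_n^{m-1}&&\text{for } n\ge-4,\\
&\text{(ii)}&\Delta_nE_\rho&\ge c_0\lambda_n^{m-1}&&\text{for } n\in N_\rho\cup N'_\rho,\\
&\text{(iii)}&(\Phi_{N_\rho}-E_\rho)(\lambda_n)&\ge c_0\lambda_n^m&&\text{for } n\in I_0\setminus N_\rho,\\
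&\text{(iv)}&(B_\rho-E_\rho)(\lambda_n)&\ge c_0\lambda_n^m&&\text{for } \operatorname{dist}(n,N_\rho)\le2 .
\end{aligned}
$$
After division by the power of $\lambda_n$, each left side is eventually periodic in $n$. So it suffices to check strict positivity.

   For (i) and (ii), this follows from strict convexity of $\lambda^m$. For (iii), an anchor lies strictly between any two consecutive elements of $N_\rho\cup\{-4\}$. On the corresponding interval, $E_\rho$ is convex, meets the chord $\Phi_{N_\rho}$ at both ends, and lies strictly below it at the anchor. It therefore lies strictly below it throughout the interior. Claim (iv) is the same argument with anchors and data indices exchanged.

2. Choose a rational $\zeta\in(0,1)$ with $\zeta\|\Phi_{N_\rho}-\Phi_{I_0}\|\le c_0/2$ for all $\rho$. Then $\Delta_nC_\rho\ge\zeta c_0\lambda_n^{m-1}$ for every $n$. By Eq. 9, Part 1 holds for small $\epsilon_0$. Moreover, $C_\rho=E_\rho$ at the data indices and on the tail, while
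$$
(C_\rho-E_\rho)(\lambda_n)\ge\tfrac12c_0\lambda_n^m\qquad(n\in I_0\setminus N_\rho). \tag{10}
$$

3. For Part 2, let $f=\min\{B_\rho,C_\rho+u_1,\dots,C_\rho+u_k\}$ and $F=E_\rho+e_\rho[x]$. The function $e_\rho[x]$ has norm $O(\epsilon_0)$, and its kinks lie at data indices and anchors. By (ii) and Eq. 9, $F$ is convex for small $\epsilon_0$.

4. We show that $F\le f$ for small $\epsilon_0$. The functions $F$, $B_\rho$ and $C_\rho+u_d$ lie in $\mathcal L$ and coincide on the tail, so it suffices to compare them at $\lambda_n$ for $n\in I_0$. The inequality $F\le C_\rho+u_d$ holds at data indices by the definition of $x$, and elsewhere by Eq. 10. The inequality $F\le B_\rho$ holds by (iv) when $\operatorname{dist}(n,N_\rho)\le2$. At all other indices, $e_\rho[x]$ vanishes and $E_\rho\le B_\rho$.

5. We have $F=f$ at $0$, at all data indices and anchors, and on the tail. Between consecutive such points $F$ is affine. So every affine minorant of $f$ lies below $F$. Since $F\le f$ and $F$ is continuous and convex, $\operatorname{Vex}f=F$. ∎

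### A.4 Counter Systems (Sec. 4.3)

**Proof of Theorem 1.** Since $|b_{iad}|\le1$ and the weights sum to at most $1$, the estimates below are uniform over counter systems.

1. Each $B_\rho$ is convex and periodic. Each $G_{iad\rho}$ is periodic and satisfies $\|G_{iad\rho}-C_\rho\|=O(\eta)$. For small $\eta$ it is convex by Lemma 2(1), so Lemma 1 provides the state $[G_{iad\rho}]$. If also $\eta\le\min_\sigma\kappa_\sigma$, then $\pi\le2p<1$.

2. Consider the family that assigns $E_\rho+e_\rho[x_i]$ to $(i,\rho)$, and assigns to the states from Lemma 1 their joint values. It grows at most linearly and satisfies Eq. 2 at the latter states. Substitute it into Eq. 2 at $(i,\rho)$. The disturbance $\bot$ gives $Q=B_\rho$. For a disturbance $d$, the terms $\mathsf RE_{\rho+\sigma}$ cancel by Eq. 6, leaving $Q=C_\rho+u_{ad}$ with
$$
u_{ad}=\eta\,b_{iad}\mathbf 1\{\rho=0\}\Lambda_0+\eta\sum_{j,\sigma}\frac{w_{iad}(j,\sigma)}{\kappa_\sigma}\,\mathsf R\,e_{\rho+\sigma}[x_j].
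$$

3. The function $u_{ad}$ vanishes on the tail and has norm $O(\eta)$. For $n\in N_\rho$, Eq. 4 gives
$$
\frac{u_{ad}(\lambda_n)}{\lambda_n^m}=\eta\Big[b_{iad}\mathbf 1\{n=0\}+\sum_{j,\sigma}w_{iad}(j,\sigma)\,x_j(n+\sigma)\Big].
$$
For small $\eta$, Lemma 2(2) takes the minimum of these numbers over $d$, and Eq. 3 takes the maximum over $a$. By Eq. 5, the result is $E_\rho+e_\rho[x_i]$. So the family is a fixed point of $\mathcal T$, and by Proposition 1 it is the joint value.

4. In particular $H_{(i,0)}(1)=1+\xi$, which gives the bound on $y_1+y_2$. The left and right slopes of $E_0$ at $1$ are chord slopes of $\lambda^m$, so they lie strictly below and strictly above $m$. The slopes of $H_{(i,0)}$ differ from them by $O(\eta)$, and $|\xi|\le2\eta$. For small $\eta$, both $m$ and $m+\xi$ are therefore subgradients of $H_{(i,0)}$ at $1$. The two supporting lines have coefficient vectors $y^\circ+(\xi,0)$ and $y^\circ+(0,\xi)$. These belong to $X_{(i,0)}$ by Proposition 1. ∎

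### A.5 Universality of the Risk-Constrained Value (Sec. 5)

**Proof of Theorem 2.** Fix $\eta\le\min\{\eta_0,\frac12\}$ with $1/\eta$ an integer. Choose an integer $M\ge\max\{1,\max_i\sum_j|W_{ij}|\}$.

1. *The counter system.* The weights in Eq. 5 must be nonnegative. We therefore carry each coordinate together with its negative, as in the dual-rail simulation of monotone circuits (Goldschlager, 1977):
$$
\begin{aligned}
x_{i+}(n)&=\eta\max\Big\{z_0(i)\mathbf 1\{n=0\},\ \tfrac1M\textstyle\sum_j\big[W_{ij}^+x_{j+}(n-1)+W_{ij}^-x_{j-}(n-1)\big]\Big\},\\
x_{i-}(n)&=\eta\min\Big\{-z_0(i)\mathbf 1\{n=0\},\ \tfrac1M\textstyle\sum_j\big[W_{ij}^+x_{j-}(n-1)+W_{ij}^-x_{j+}(n-1)\big]\Big\},\\
x_{\rm out}(n)&=\tfrac\eta2\big[x_{1-}(n)+x_{\rm out}(n+1)\big].
\end{aligned}
$$
Induction on $n$ gives $x_{i\pm}(n)=\pm\eta(\eta/M)^nz_n(i)$. Since $x_{\rm out}$ is bounded, unrolling the last equation gives
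$$
\xi:=x_{\rm out}(0)=-\frac{\eta^2}{2}\sum_{n\ge0}\beta^{-n}z_n(1),\qquad\beta=\frac{2M}{\eta^2}.
$$

2. *The stopped game.* Apply Theorem 1, with initial state $({\rm out},0)$. The game has $O(N)$ states, each with at most two actions. Only the states $(i-,\rho)$ have three disturbances. Two of the three give $Q=B_\rho$ and $Q=C_\rho+u$, where $u=-\eta z_0(i)\mathbf 1\{\rho=0\}\Lambda_0$. By Lemma 2, the envelope of their minimum is $E_\rho+u$, which is convex and periodic.

   Replace these two disturbances by one that moves to $[E_\rho+u]$ with probability $p$. The affine minorants in Eq. 2 are unchanged, so the joint values and guaranteed sets are unchanged. Duplicating choices where necessary gives exactly two actions and two disturbances at every state.

3. *The model.* Label the two payoff coordinates $\psi$ and $\phi$, so that $\psi$ has discount factor $\gamma$ and $\phi$ has discount factor $\tilde\gamma$. Add two absorbing states with zero reward, one failed and one safe. Keep all existing transitions. At each old triple $(s,a,d)$, define the reward and the probability of moving to the failed state by
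$$
r=(\tfrac12-\varepsilon y^\circ_\psi)(1-\gamma\pi)+\varepsilon r_\psi,\qquad
f=(\delta+\varepsilon y^\circ_\phi)(1-\tilde\gamma\pi)-\varepsilon r_\phi .
$$
Send the remaining probability $1-\pi-f$ to the safe state.

   At $\varepsilon=0$ we have $0<r<1$ and $0<f\le\delta<1-\pi$, because $\pi\le(1-\delta)/2$. So we can compute a rational $\varepsilon>0$ for which this is a valid model.

4. *Return and risk.* Fix both policies, and let $\alpha_t$ be the probability that $s_t$ is an old state. Then $\alpha_t\to0$ and $\mathbb E[\pi(s_t,a_t,d_t)\mathbf 1\{s_t\text{ old}\}]=\alpha_{t+1}$. For $g\in\{\gamma,\tilde\gamma\}$, the sum $\sum_tg^t(\alpha_t-g\alpha_{t+1})$ telescopes to $1$. Taking worst cases over $\nu$ gives
$$
J^\psi(\mu)=\tfrac12+\varepsilon\big(y_\psi(\mu)-y_\psi^\circ\big),\qquad J^\phi(\mu)=\delta-\varepsilon\big(y_\phi(\mu)-y_\phi^\circ\big).
$$

5. *The value.* Since $y_1^\circ+y_2^\circ=1$, Theorem 1 gives $J^\psi(\mu)-J^\phi(\mu)\le\frac12+\varepsilon\xi-\delta$ for every $\mu$. Adding $\xi$ to the coordinate $\psi$ of $y^\circ$ gives a guaranteed vector, hence a policy with $J^\phi\le\delta$ and $J^\psi\ge\frac12+\varepsilon\xi$. Thus $V_\delta=\frac12+\varepsilon\xi$. This proves Eq. 8 with $c=\varepsilon\eta^2/2$, and also (a). Adding $\xi$ to the coordinate $\phi$ instead proves (b). ∎

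**Proof of Lemma 3.** An instruction $q$ halts, increments a counter and jumps, or tests a counter $k(q)$. A test jumps to one instruction if the counter is zero. Otherwise it decrements the counter and jumps to another.

Use a coordinate $c_k$ for each counter, coordinates $u_q,w_q$ for each instruction, and a coordinate $o_q$ for each test. Update them simultaneously, taking positive parts:

$$
\begin{aligned}
w_q&\leftarrow u_q,\qquad o_q\leftarrow u_q-c_{k(q)},\\
u_{q'}&\leftarrow\sum_{\text{increments }q\to q'}w_q+\sum_{\text{zero branches }q\to q'}o_q+\sum_{\text{nonzero branches }q\to q'}(w_q-o_q),\\
c_k&\leftarrow c_k+\sum_{q\text{ increments }k}w_q-\sum_{q\text{ tests }k}(w_q-o_q).
\end{aligned}
$$

This has the form of Eq. 7. Suppose that at time $2t$ the vector $u$ indicates the current instruction, $c$ holds the counters, and $w=o=0$. At time $2t+1$, we have $u=0$, the counters are unchanged, and $w$ indicates the instruction. The coordinate $o_q$ is $1$ if $q$ is the current test and its counter is zero, and $0$ otherwise. At time $2t+2$, the supposition holds for the next configuration. After a halting instruction, $u$ stays zero.

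List $u_q$ for the marked instruction as the first coordinate. Multiply the initial vector by a rational $h>0$ so that it lies in $[0,1]^N$. By positive homogeneity, this multiplies every $z_n$ by $h$. ∎

### A.6 Classification (Sec. 6)

We use the following standard fact. A finite turn-based stochastic game with rational data and one discounted or reachability objective has rational, computable values. Both players have optimal stationary deterministic policies (Shapley, 1953; Condon, 1992). Let $\underline c(s)$ be the least worst-case risk from $s$, with $\underline c=0$ on $\mathcal F$ since failure is counted only once.

**Proof of Theorem 3.**

1. *Attainment.* For fixed $\nu$, the expected return is continuous in $\mu$. The expected risk is an increasing limit of continuous functions of $\mu$. So $J^\psi$ and $-J^\phi$ are upper semicontinuous on the compact policy space. Hence Eq. 1 is attained whenever the budget is feasible.

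2. *Approximation.* Let $V^T_\delta$ be Eq. 1 with the return truncated after $T$ steps. Then
$$V_\delta^T\le V_\delta\le V^T_\delta+\gamma^T/(1-\gamma).$$
In the truncated problem, the controller may as well follow a safest policy from time $T$ on. The later risk is then the terminal cost $\tilde\gamma^T\underline c(s_T)$.

   Against each of the finitely many deterministic $T$-step disturbance policies, return and risk are linear in the controller's realization weights (von Stengel, 1996). So $V_\delta^T$ is the value of a rational linear program. Now $V_\delta<v$ if and only if $V^T_\delta+\gamma^T/(1-\gamma)<v$ for some $T$. The threshold problem is therefore co-r.e.

3. *Hardness.* Fix a universal counter machine with one halting instruction, whose set of halting inputs is r.e.-complete (Minsky, 1967). Mark that instruction, and apply Lemma 3 and Theorem 2. By Eq. 8, $V_\delta\ge\frac12$ if and only if the machine does not halt on the given input. The number of states does not depend on the input. This proves Part 1.

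4. *Budgets $0$ and $1$.* For $\delta=1$, the constraint is vacuous. For $\delta=0$, let $\Omega=\{s\notin\mathcal F:\underline c(s)=0\}$. Feasibility requires $s_0\in\Omega$. A policy is then feasible exactly when, at every reachable history, it uses only actions that keep the state in $\Omega$ almost surely against every disturbance. In both cases we are left with one discounted game.

5. *Equal discount factors.* Brenguier & Forejt (2016, Corollary 7) show the following. In a turn-based stochastic game that ends almost surely under all strategies, it is decidable whether a randomized history-dependent strategy guarantees given thresholds for two expected total rewards. If $\gamma=\tilde\gamma$, read $1-\gamma$ as a stopping probability and take return and negated risk as the two rewards. By Step 1, their algorithm decides whether $V_\delta\ge v$.

6. *No disturbance.* Let $|\mathcal D|=1$ and $\gamma\ne\tilde\gamma$. Write $J_1,J_2$ for return and negated risk, ordered so that $\gamma_1<\gamma_2$. Suppose $V_\delta\ge v$. Choose $\mu$ maximizing $J_1+J_2$ among policies that meet both thresholds. It is Pareto optimal, so by convexity it maximizes $\alpha_1J_1+\alpha_2J_2$ for some nonzero $\alpha\ge0$.

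   Call an action *$k$-greedy* if it attains the optimum in the Bellman equation for $J_k$. Any policy using only $k$-greedy actions is optimal for $J_k$. This is standard under discounting. For undiscounted risk it follows from $\mathbb P(s_t\in\mathcal F)+\mathbb E\,\underline c(s_t)=\underline c(s_0)$.

   If $\alpha_2=0$, then $\mu$ almost surely uses only $1$-greedy actions. A stationary deterministic policy that is best for $J_2$ among such policies does at least as well as $\mu$ in both criteria.

   If $\alpha_2>0$, an action that is not $2$-greedy at time $t$ loses at least a fixed positive multiple of $\gamma_2^t$ in $J_2$, conditionally on the history. It gains at most $\gamma_1^t/(1-\gamma_1)$ in $J_1$. So $\mu$ almost surely uses only $2$-greedy actions from some time $T$ on. Replace its continuation by a stationary deterministic policy that is best for $J_1$ among $2$-greedy policies. Neither criterion decreases.

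   Every yes-instance thus has a witness consisting of a $T$-step policy followed by a stationary deterministic one. Such witnesses can be searched for by linear programming. Together with Step 2, this gives decidability. ∎

### A.7 Absence of a Finite Joint Operator (Sec. 6)

**Proof of Theorem 4.**

1. Take a counter machine that starts with one counter equal to $2$ and repeatedly squares it, using auxiliary counters. It visits a marked instruction once after each squaring. Nested loops square a number $k$ in $O(k^2)$ steps, and each step changes a counter by at most one. So the time $t_j$ of the $j$-th visit is of order $2^{2^j}$, and $t_{j+1}/t_j\to\infty$.

2. By Lemma 3 and Theorem 2, some model has $V_\delta=\frac12-chL$, where $L=\sum_j\beta^{-2t_j}$ and $ch$ is a positive rational. The $j$-th partial sum has denominator $\beta^{2t_j}$. It differs from $L$ by a positive amount at most $2\beta^{-2t_{j+1}}$. So $L$ is a Liouville number, and $V_\delta$ is transcendental.

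3. A finite Bellman representation would make $\{V_\delta\}$ first-order definable with rational constants. By quantifier elimination (Tarski, 1951), this set would be a Boolean combination of sign conditions on rational polynomials. An isolated point of such a set is a root of a nonzero one of these polynomials. This contradicts Step 2. ∎

**Proof of Corollary 1.** Take $\delta=\frac12$ and a model from Step 3 of Appendix A.6. Add a new initial state at which the action has no effect. One disturbance moves to the old initial state with reward $0$. The other pays $\gamma/2$, then moves to the failed state with probability $\tilde\gamma\delta$ and to the safe absorbing state otherwise.

Since the first action has no effect, randomizing it gives no advantage. A policy that continues with $\mu$ has worst-case return $\gamma\min\{\frac12,J^\psi(\mu)\}$ and worst-case risk $\tilde\gamma\max\{\delta,J^\phi(\mu)\}$. By Theorem 2(b) and feasibility of the budget, the two separate optima are $\gamma/2$ and $\tilde\gamma\delta$. One policy attains both if and only if $V_\delta\ge\frac12$ in the old model, which is undecidable. ∎

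**Proof of Corollary 2.** Consider counter machines with two halting instructions $q_0$ and $q_1$. No algorithm separates those that halt at $q_0$ from those that halt at $q_1$ (Rogers, 1967). For $k\in\{0,1\}$, mark $q_k$, and let $V^{(k)}$ be the value of the model given by Lemma 3 and Theorem 2. Add an initial state at which action $k$ leads to model $k$ with reward $0$. The budget is feasible in the combined model.

Suppose a feasible policy plays $k$ with probability $\alpha_k$. The disturbance may fix its first choice; let $\mu_k$ be the resulting continuation after $k$. Feasibility gives $\sum_k\alpha_kJ^\phi(\mu_k)\le\delta$. By Theorem 2(a), the worst-case return is at most

$$
\gamma\sum_k\alpha_k\big(V^{(k)}-\delta+J^\phi(\mu_k)\big)\le\gamma\sum_k\alpha_kV^{(k)}.
$$

The return $\gamma\max_kV^{(k)}$ is attainable. If the machine halts at $q_k$, then $V^{(k)}<\frac12=V^{(1-k)}$, so every optimal policy has $\alpha_k=0$. An algorithm returning an optimal first action would therefore separate the two sets of machines. ∎
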